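\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Refinement}{Refinement}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Crime Aggregation with Many Witnesses:\\ A Sharp Threshold for Deterrence Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} This paper studies the model of Pei and Strulovici (2020), in which an opportunistic offender faces identical witnesses with normal preference shocks and is convicted when he is likely enough to have committed \textit{some} offense. For any fixed number of witnesses and a large punishment $L$, I determine the asymptotic offense rate and informativeness of reports in every equilibrium that satisfies their two refinements, symmetric or not. The result is uniform in the fraction $1-\delta$ of behavioral witnesses, for $\delta$ bounded away from zero. (i) The offender never commits more than one offense. (ii) Reports become uninformative and the offense rate approaches the standard of proof if and only if $(1-\delta)L/\sqrt{\log L}\to\infty$. This extends their main theorem to its exact range of validity, and shows that it fails in the order of limits for which it was stated. (iii) At a given standard of proof, aggregation asymptotically yields no more offenses than treating charges separately.

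\medskip
\noindent\textbf{Keywords:} deterrence, witness credibility, corroboration, order of limits.\\
\textbf{JEL Codes:} D82, D83, K42.

\section{Introduction}

A court can be nearly certain that a defendant has done something wrong while doubting each of the charges against him. Harel and Porat (2009) propose to convict in such cases. Their \textit{Aggregate Probabilities Principle} (APP) applies the standard of proof $\pi^*$ to the event that at least one offense occurred. The customary \textit{Distinct Probabilities Principle} (DPP) applies it charge by charge.

Pei and Strulovici (2020, henceforth PS) examine these rules when offenders and witnesses respond to them. In their model a \textit{principal} chooses which offenses to commit and loses $L$ if convicted. Each potential offense has one witness, or \textit{agent}, who risks retaliation by making an unsuccessful accusation. A fraction $1-\delta$ of agents are behavioral and report at random. The main theorem of PS concerns APP with two agents and large $L$. It says that offenses are negatively correlated, reports are almost uninformative, and the probability of an offense is close to $\pi^*$. For three or more agents, PS obtain these conclusions in symmetric equilibria.

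Their proof holds $\delta$ fixed, but the theorem is stated uniformly in $\delta$, and their favorable result on DPP sends $\delta$ to $1$ before $L$ grows. An example with rounded figures shows that the difference matters. Take two agents with standard normal shocks, unit stakes and retaliation costs, a negligible behavioral fraction, and $\pi^*=0.9$. Let one accusation convict with probability $1/5$ and let two convict for sure. An agent then accuses when his shock is below $-3$ if he saw an offense, and below $-4$ otherwise, so an offense makes his accusation $42$ times more likely. At $L\approx 3{,}800$ the principal is indifferent between no offense and one offense. If he offends with probability $0.3$, the conviction rule obeys APP. Offenses are mutually exclusive, yet reports are informative.

This paper determines what happens for all large $L$, uniformly in $\delta$ bounded away from zero. I keep the setting of the main theorem of PS, including its normal shocks and its two refinements, but allow any fixed number $n\ge2$ of agents and do not assume that equilibria are symmetric. The answer depends on one explicit number $R$, the ratio of noise to signal in an accusation. It is the sum of a term proportional to $(1-\delta)L/\sqrt{\log L}$ and a term that vanishes as $L$ grows.

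Theorem \ref{T1} shows that APP equilibria exist and that in each of them the principal commits at most one offense. The largest likelihood ratio that reports can generate exceeds $1$ by approximately $1/R$, and
\[
\Pr(\text{an offense is committed})\ \sim\ \frac{\pi^*\,nR}{1-\pi^*+nR}.
\]
For fixed $\delta$, this extends the theorem of PS to all equilibria with any number of agents. Their conclusions continue to hold as $1-\delta$ vanishes, provided that it remains of larger order than $\sqrt{\log L}/L$. No weaker condition suffices. Below that order, reports become arbitrarily informative and offenses disappear in \textit{every} equilibrium. The theorem of PS is therefore incorrect when $\delta$ tends to $1$ first.

Theorem \ref{T2} compares APP and DPP at the same parameter values. Among rules that satisfy the refinements and never convict when the probability of guilt is below $\pi^*$, APP asymptotically minimizes the expected number of offenses. The DPP equilibria described by PS match it to first order when $R\to0$, and produce $n$ times as many offenses when $R\to\infty$.

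\paragraph{Related Literature:} The closest results are Theorem 1 and Proposition 4 of PS. The model and refinements are theirs. So are the idea that corroboration makes offenses substitutes, the second-difference test for this property, the use of normal tails to make a lone accusation credible, and the form of the DPP equilibrium. What is new here is the treatment of asymmetric equilibria with more than two agents, the uniformity in $\delta$, and the resulting formulas and threshold. One step adapts a familiar fact about weighted voting: a heavier voter is pivotal, in the sense of Banzhaf (1965), at least as often as a lighter one.

A later draft, Pei and Strulovici (2021), lets retaliation risk vary across witnesses and minimizes the expected number of crimes subject to a bound on the fraction of wrongful convictions. It finds that the optimum is attained by APP or by DPP, depending on parameters. Theorem \ref{T2} takes its objective from that draft, but concerns the original model and imposes the standard of proof on each verdict. The project has since circulated under another title (Pei and Strulovici 2024). Numbered references to PS, and my correction, concern only the 2020 version.

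\section{Model}

\paragraph{Overview:} The game is that of Section 3 of PS with $n\ge2$ agents. The principal is known to benefit from offenses, and each agent cares only about the offense that he can observe.

\subsection{Baseline Model}

Let $N=\{1,\dots,n\}$. The principal first chooses a set $S\subseteq N$ of offenses. Agent $i$ privately learns $\theta_i=\mathbf 1\{i\in S\}$ and a shock $\omega_i$. The agents then decide simultaneously whether to accuse. A judge sees the set $B\subseteq N$ of accusers and convicts with probability $q(B)$. I write $B+i$ for $B\cup\{i\}$ and $B-i$ for $B\setminus\{i\}$.

\paragraph{Type Distributions:} Shocks are normal with mean $\mu$, variance $\sigma^2$, cdf $\Phi$ and density $\phi$. Each agent is strategic with probability $\delta<1$. Otherwise he is behavioral and accuses with probability $\alpha\in(0,1)$, whatever he saw. All these draws are independent. The probability of a behavioral accusation is
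\[
\eps\equiv(1-\delta)\alpha .
\]

\paragraph{Payoffs:} The principal receives $|S|$ and loses $L$ if convicted. A strategic agent receives $0$ after a conviction. After an acquittal he receives $\omega_i-b\theta_i$, less a retaliation cost $c$ if he accused, where $b,c>0$.

Fix $\pi^*\in(0,1)$ and let $l^*\equiv\pi^*/(1-\pi^*)$. APP requires $q(B)=1$ if $\Pr(S\ne\emptyset\mid B)>\pi^*$, and $q(B)=0$ if $\Pr(S\neq\emptyset\mid B)<\pi^*$. DPP is the same rule with $\max_i\Pr(\theta_i=1\mid B)$ in place of $\Pr(S\ne\emptyset\mid B)$. Every $B$ has positive probability, so these posteriors are well defined.

\paragraph{Solution Concept:} I impose the two refinements of PS.
\begin{Refinement}
$q(\emptyset)=0$.
\end{Refinement}
\begin{Refinement}
For each $i$, $q(B+i)\ge q(B-i)$ for all $B$, with strict inequality for some $B$.
\end{Refinement}
An \textit{outcome} consists of a rule $q$ satisfying both refinements, a distribution $p$ over offense sets, and strategies and beliefs for the agents, such that the principal and the strategic agents best respond. An agent's belief about $S$ depends on $\theta_i$ and follows Bayes rule when possible. An \textit{APP equilibrium} is an outcome in which $q$ obeys APP, and likewise for DPP.

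An equilibrium is \textit{proper} if each agent $i$ with $\Pr(\theta_i=1)=0$ believes, on seeing $\theta_i=1$, that $S$ maximizes the principal's payoff among the sets containing $i$. This is the implication of properness (Myerson 1978) that PS use, so the definition covers all their equilibria.

Let $\pi\equiv1-p(\emptyset)$ be the probability of an offense. As in PS, the informativeness of reports is measured by
\[
\I(B)\equiv\frac{\Pr(B\mid S\ne\emptyset)}{\Pr(B\mid S=\emptyset)}.
\]

\subsection{Discussion of the Limits}

The parameters $n,b,c,\mu,\sigma,\alpha,\pi^*$ and a bound $\delta_0\in(0,1)$ are fixed throughout. Limits, and the symbols $o$, $O$ and $\sim$, refer to an arbitrary sequence of outcomes along which $L\to\infty$ and $\delta\in[\delta_0,1)$. Here $f\sim g$ means $f/g\to1$. Since $\delta$ may vary freely along the sequence, the results are uniform in $\delta$ and cover both iterated limits.

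\section{Main Results}

Define
\begin{equation}\label{defR}
\tau\equiv\sqrt{2\log L},\qquad D^*\equiv\frac{c}{\sigma\tau},\qquad
\rho\equiv\exp\Big(-\frac{b\tau}{\sigma}-\frac{b^2}{2\sigma^2}\Big),\qquad
R\equiv\eps LD^*+\rho,
\end{equation}
and, for $z\geq0$,
\[
F(z)\equiv\frac{\pi^*z}{1-\pi^*+z}.
\]
Thus $F(z)$ is the probability whose odds are $l^*z/(1+z)$.

\subsection{Benchmark: The Credibility of One Accusation}

Fix an outcome. Let $x_i$ and $y_i$ be the probabilities that agent $i$ accuses when $\theta_i=0$ and when $\theta_i=1$, and let $d_i\equiv y_i-x_i$. Writing $\E_S$ for the expectation over $B$ given $S$, define
\[
D_i(S)\equiv\E_S\big[q(B+i)-q(B-i)\big],\qquad U_i(S)\equiv1-\E_S\,q(B+i).
\]
These are the probabilities that an accusation by $i$ is pivotal and that it ends in acquittal. Neither depends on whether $i\in S$, and Refinement 2 gives $D_i(S)>0$. Abbreviate $D_i\equiv D_i(\emptyset)$ and $U_i\equiv U_i(\emptyset)$.

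Let $\bar D_i^\theta$ and $\bar U_i^\theta$ be their averages under $i$'s belief when $\theta_i=\theta$. Accusing yields $(\omega_i-b\theta-c)\bar U_i^\theta$ and silence yields $(\omega_i-b\theta)(\bar U_i^\theta+\bar D_i^\theta)$. A strategic agent therefore accuses when his shock is below
\begin{equation}\label{cut}
\omega_i^\theta=b\theta-c\,\bar U_i^\theta/\bar D_i^\theta,
\end{equation}
so that $x_i=\eps+\delta\Phi(\omega_i^0)$ and $y_i=\eps+\delta\Phi(\omega_i^1)$. For the principal, adding offense $i$ to a set $S\not\ni i$ brings a gain of $1$ at an expected cost of $Ld_iD_i(S)$.

Call agent $i$ \textit{active} if $\Pr(\theta_i=1)>0$, and let $A$ be the set of active agents. The following lemma holds under any adjudication rule.

\begin{Lemma}\label{L1}
Along any sequence of outcomes with $p(\emptyset)>0$:
\begin{enumerate}
\item Every agent satisfies $Ld_iD_i\ge1$. In particular, $\Phi(\omega_i^1)\ge d_i\ge1/L$.
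\item Every active agent satisfies $d_i=O(\tau/L)$, $\omega_i^1=\mu-\sigma\tau+o(1)$, $\omega_i^1-\omega_i^0=b+O(\tau^3/L)$, and
\[
U_i/D_i\sim1/D^*,\qquad Ld_iD_i\to1,\qquad x_i-\eps\sim\rho\,d_i .
\]
\item If $i$ is active and $U_i\to1$, then $D_i\sim D^*$, $d_i\sim1/(LD^*)$ and $x_i/d_i\sim R$.
\end{enumerate}
\end{Lemma}

The proof is in Appendix A. The ratio $x_i/d_i$ compares the probability of a false accusation with the effect of an offense on the probability of an accusation. The first term of $R$ comes from behavioral agents and the second from strategic agents.

\subsection{Aggregating the Probabilities of Distinct Offenses}

\begin{Theorem}\label{T1}
Let $n\ge2$ and let the judge use APP. There is $\overline L$ such that for all $L>\overline L$ and all $\delta\in[\delta_0,1)$:
\begin{enumerate}
\item \textbf{Existence:} There is a symmetric equilibrium in which every report profile and both values of each $\theta_i$ have positive probability. In particular, it is proper.
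\item \textbf{Negative Correlation:} In every equilibrium the principal commits at most one offense. In every proper equilibrium all agents are active, so that
\[
0=\Pr(\theta_i=1\mid\theta_j=1)<\Pr(\theta_i=1\mid\theta_j=0)\quad\text{for all } i\ne j .
\]
\end{enumerate}
For each $\zeta>0$ there is $\overline L_\zeta$ such that for all $L>\overline L_\zeta$, all $\delta\in[\delta_0,1)$ and every equilibrium:
\begin{enumerate}
\item[3.] \textbf{Informativeness:} $\displaystyle\frac{1-\zeta}{R}<\max_B\I(B)-1<\frac{1+\zeta}{R}$.
\item[4.] \textbf{Deterrence:} $(1-\zeta)F(nR)<\pi<(1+\zeta)F(nR)$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix B. The theorem locates the boundary between the failure and the success of deterrence.

\begin{Corollary}\label{C1}
Consider any sequence of APP equilibria.
\begin{enumerate}
\item If $(1-\delta)L/\sqrt{\log L}\to\infty$, then $\max_B\I(B)\to1$ and $\pi\to\pi^*$. Each of these two conclusions fails if the condition fails. For fixed $\delta$,
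\[
\pi^*-\pi\sim\pi^*(1-\pi^*)\,\frac{\sigma\sqrt{2\log L}}{c\,\alpha(1-\delta)L}.
\]
\item If $\eps LD^*\to z\in(0,\infty)$, then $\max_B\I(B)\to1+1/z$ and $\pi\to F(nz)$.
\item If $(1-\delta)L/\sqrt{\log L}\to0$, then $\max_B\I(B)\to\infty$ and $\pi\to0$.
\end{enumerate}
\end{Corollary}

\paragraph{Remark:} Statements 2 and 3 of Theorem 1 in PS assert the limits in the first case uniformly in $\delta$, and an accompanying footnote specifies the order $\lim_{L\to\infty}\lim_{\delta\to1}$. That order belongs to the third case. The equilibrium in statement 1 above is thus a counterexample: it satisfies both refinements and reaches every information set, which is how PS verify properness. The difficulty lies in their Lemma 3.1, according to which conviction requires both accusations. Its proof (their Online Appendix F.1) bounds the reporting cutoffs using $(1-\delta)\alpha>0$, so the punishment it requires depends on $\delta$.

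\medskip
In fact, any number of accusations from $1$ to $n$ can be the number required.

\begin{Proposition}\label{P1}
Fix $k\in\{1,\dots,n\}$. Consider a sequence of proper APP equilibria with $\eps^{k-1}\tau\to\infty$ and, if $k<n$, $\eps^k\tau\to0$. Eventually the judge acquits after fewer than $k$ accusations, has posterior $\pi^*$ after any $k$ accusations, and convicts for sure after more than $k$.
\end{Proposition}

The corollary and the proposition are proved in Appendix C. The reasoning behind Theorem \ref{T1} has three steps.

\paragraph{Step 1: Offenses Barely Move Reports} A principal who faces a large punishment offends only if doing so has little effect on the chance of an accusation. By Lemma \ref{L1}, the effect is $O(\tau/L)$. What an active agent infers about other offenses therefore hardly changes his forecast of the other reports. His cutoffs stay approximately $b$ apart, however the offenses are correlated. When credibility is lost, the cause is that strategic accusations have become rarer than behavioral ones.

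\paragraph{Step 2: Equal Influence and Restraint} All active agents must be pivotal with probability approximately $D^*$, and inactive agents at least as often. This restriction takes the place of symmetry. If the principal sometimes committed two offenses together, the two accusations would reinforce each other in the judge's posterior. Equal influence then forces some such pair to reinforce each other in the conviction rule, and the principal would do better to drop one of the offenses.

\paragraph{Step 3: The Judge's Indifference} When $\eps\tau$ is small, an agent cannot count on corroboration, so a lone accusation must convict with probability approximately $D^*$. The judge is then indifferent after one accusation. A guilty principal has chosen one of $n$ agents, so that accusation has a likelihood ratio of approximately $1+1/(nR)$. This gives $\pi\sim F(nR)$. When $\eps\tau$ is not small, $R$ is large, and both $\pi$ and $F(nR)$ are close to $\pi^*$.

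\subsection{Separating the Probabilities of Distinct Offenses}

An outcome \textit{respects the standard of proof} if $q(B)>0$ implies $\Pr(S\neq\emptyset\mid B)\ge\pi^*$. All APP and DPP equilibria do. A DPP equilibrium is \textit{linear} if offenses are independent, $q(B)$ is proportional to $|B|$, and $\Pr(\theta_i=1\mid i\in B)=\pi^*$ for each $i$. These are the equilibria of Theorem 2 and Proposition 5 in PS.

\begin{Theorem}\label{T2}
Let $n\geq2$. As $L\to\infty$, uniformly in $\delta\in[\delta_0,1)$:
\begin{enumerate}
\item \textbf{Optimality of Aggregation:} Every outcome that respects the standard of proof satisfies $\E|S|\ge(1-o(1))F(nR)$. Every APP equilibrium satisfies $\E|S|\sim F(nR)$.
\item \textbf{The Cost of Separation:} Linear DPP equilibria exist for large $L$, and each satisfies $\E|S|\sim nF(R)$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix D. The ratio of the two offense counts is asymptotic to
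\[
\frac{nF(R)}{F(nR)}=\frac{1-\pi^*+nR}{1-\pi^*+R},
\]
which rises from $1$ to $n$ as $R$ goes from $0$ to $\infty$. An accusation carries asymptotically the same information under both rules. Under APP, however, suspicion of every offense counts toward the standard, so a lower offense rate is enough to make convictions credible.

\section{Concluding Remarks}

\paragraph{Severity of Punishment:} For a given positive fraction of behavioral witnesses, a sufficiently severe punishment destroys credibility in APP equilibria and in linear DPP equilibria alike. The warning of PS against harsh punishments thus applies to both rules. Their ranking of the rules does not survive a comparison at common values of $L$, $\delta$ and $\pi^*$.

\paragraph{Scope:} The analysis does not cover witnesses with different preferences, a number of witnesses that grows with $L$, or the virtuous principal type of Section 4 of PS. Theorem \ref{T2} counts offenses at a given standard of proof and is not a full welfare comparison.

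\appendix

\section{Proof of Lemma \ref{L1} and Preliminary Results}

Throughout the appendices it suffices to prove each claim along a further subsequence of an arbitrary subsequence. I therefore take the support of $p$, the set $A$, and the ordering of any finite list of quantities to be constant. Inequalities are understood to hold eventually.

\paragraph{Normal Tails:} Let $u=(\mu-\omega)/\sigma$. As $\omega\to-\infty$, $\Phi(\omega)\sim e^{-u^2/2}/(u\sqrt{2\pi})$. This has three consequences.
\begin{enumerate}
\item[(G1)] If $\Phi(\omega)\ge1/L$, then $-\omega\le(1+o(1))\sigma\tau$. If $\omega\sim-k\sigma\tau$ for a constant $k>0$, then $\Phi(\omega)$ and $\phi(\omega)$ are both $L^{-k^2+o(1)}$.
\item[(G2)] If $1/L\le\Phi(\omega)=O(\tau/L)$, then $u^2=\tau^2+O(\log\tau)$, so $\omega=\mu-\sigma\tau+o(1)$. If also $\omega-\omega'=b+o(1/\tau)$, then $\Phi(\omega')/\Phi(\omega)\sim\rho$.
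\item[(G3)] If $\omega\to-\infty$ and $\omega-\omega'\to b$, then $\Phi(\omega')=o(\Phi(\omega))$ and $\phi(\omega')=o(\phi(\omega))$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{L1}]
The principal weakly prefers $\emptyset$ to $\{i\}$, so $Ld_iD_i\ge1$. Since $0<D_i\le1$, statement 1 follows.

By (\ref{cut}), all cutoffs are at most $b$. Each agent is therefore silent with probability at least $\kappa\equiv\delta_0(1-\Phi(b))$, whatever he saw. Refinement 1 gives
\[
U_i(S)+D_i(S)=1-\E_S\,q(B-i)\ge\kappa^{n-1}.
\]
Let $i$ be active. Every $S\ni i$ in the support of $p$ is weakly preferred to $S-i$, so $Ld_iD_i(S)\le1$. Averaging gives $Ld_i\bar D_i^1\le1$. Hence
\[
\omega_i^1=b+c-c\,\frac{\bar U_i^1+\bar D_i^1}{\bar D_i^1}\le b+c-c\kappa^{n-1}Ld_i .
\]
Statement 1 and (G1) now imply $Ld_i=O(\tau)$, and so $1/D_i=O(\tau)$.

For $S\subseteq A$, the distributions of $B$ under $S$ and under $\emptyset$ are within $\sum_{j\in A}d_j=O(\tau/L)$ in total variation. Both beliefs of an active agent follow Bayes rule and are concentrated on subsets of $A$. Thus $\bar D_i^\theta=D_i+O(\tau/L)$ and $\bar U_i^\theta=U_i+O(\tau/L)$. It follows that $\bar D_i^1\sim D_i$, so $Ld_iD_i\to1$, and that
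\begin{equation}\label{cut2}
\omega_i^\theta=b\theta-cU_i/D_i+O(\tau^3/L).
\end{equation}
The cutoffs are at most $b$, their difference tends to $b$, and $d_i=\delta(\Phi(\omega_i^1)-\Phi(\omega_i^0))\to0$. So both tend to $-\infty$, and (G3) gives $d_i\sim\delta\Phi(\omega_i^1)$. By (G2), $\omega_i^1=\mu-\sigma\tau+o(1)$ and $x_i-\eps=\delta\Phi(\omega_i^0)\sim\rho d_i$. Equation (\ref{cut2}) then gives $U_i/D_i\sim1/D^*$. This proves statement 2.

Statement 3 follows on writing $x_i/d_i=\eps/d_i+(x_i-\eps)/d_i$.
\end{proof}

In the rest of this appendix, assume $0<p(\emptyset)<1$.

\paragraph{Posterior Odds:} The odds of guilt after $B$ are
\[
\Lambda(B)=\frac{\pi}{1-\pi}\,\I(B)=\sum_{S\ne\emptyset}\frac{p(S)}{p(\emptyset)}\prod_{i\in S}\Big(\frac{1-y_i}{1-x_i}+\mathbf 1\{i\in B\}\frac{d_i}{x_i(1-x_i)}\Big).
\]
Expanding the products gives
\begin{equation}\label{odds}
\Lambda(B)=\sum_{T\subseteq B}\lambda_T,\qquad\lambda_T\ge0,
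\end{equation}
where $\lambda_T>0$ exactly when $T$ is contained in a set in the support of $p$. Write $\lambda_i$ for $\lambda_{\{i\}}$. In particular, $\Lambda(B)$ depends only on $B\cap A$ and is strictly increasing in it.

\paragraph{Substitutes:} For $i\ne j$ and $C=B-i-j$, let
\[
D_{ij}(S)\equiv\E_S\big[q(C+i+j)-q(C+i)-q(C+j)+q(C)\big].
\]
Then
\begin{equation}\label{second}
D_i(S+j)-D_i(S)=d_jD_{ij}(S)\quad\text{for }j\notin S.
\end{equation}
The inequalities $Ld_iD_i(S)\le1\le Ld_iD_i$ used above show that
\begin{equation}\label{drop}
D_i(S)\le D_i\quad\text{whenever }p(S)>0\text{ and }i\in S.
\end{equation}
Say that \textit{offenses are substitutes} if $D_{ij}(S)>0$ for all $i\ne j$ and all $S$. In that case (\ref{second}) shows that adding an offense to a nonempty set costs more than $1$, so the principal commits at most one offense.

\paragraph{Inactive Agents:} Let $\eta\equiv\sum_{i\in A}y_i$. By Lemma \ref{L1}, $\eta=O(\eps+\tau/L)$.

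\begin{Lemma}\label{LA}
Suppose that
\begin{equation}\label{star}
q(B)=0\quad\text{whenever }B\cap A=\emptyset.
\end{equation}
\begin{enumerate}
\item If $j\notin A$, then $U_j(S)\ge1-\eta$ for all $S$, and $\omega_j^\theta\le b-c(1-\eta)/\eta$ for both $\theta$.
\item If $\eps\to0$, then $U_i\to1$ for all $i\in A$.
\item If $\eps\tau\to0$, then $A=N$ and $q(\{i\})\sim D^*$ for all $i$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Under any $S$, the probability that some active agent accuses is at most $\eta$. For $j\notin A$, (\ref{star}) gives $D_j(S)\le\E_S\,q(B+j)\le\eta$. This proves statement 1, whatever $j$ believes.

For $i\in A$, (\ref{star}) gives $U_i+D_i\ge1-\eta$, while $D_i\le(1+o(1))D^*$ by Lemma \ref{L1}. This proves statement 2.

If $\eps\tau\to0$, then $\eta\tau\to0$. An inactive agent would have $\omega_j^1/\tau\to-\infty$, contrary to $\Phi(\omega_j^1)\ge1/L$ and (G1). So $A=N$. Then $|D_i-q(\{i\})|\le\eta=o(D^*)$, and $D_i\sim D^*$ by Lemma \ref{L1}.
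\end{proof}

\section{Proof of Theorem \ref{T1}}

Consider a sequence of APP equilibria. If $p(\emptyset)$ were $0$ or $1$, APP would make $q$ constant, contrary to Refinement 2. So Appendix A applies.

Condition (\ref{star}) also holds. Otherwise $\Lambda(\emptyset)\ge l^*$, so every active $i$ has $\Lambda(\{i\})>l^*$ and $q(\{i\})=1$. Then $U_i=0$, contrary to $U_i/D_i\sim1/D^*$.

After passing to a subsequence, one of three cases obtains:
\begin{itemize}
\item[] \textit{Case 1:} $\eps\tau\to0$.
\item[] \textit{Case 2:} $\eps\to0$ and $\eps\tau$ is bounded away from $0$.
\item[] \textit{Case 3:} $\eps$ is bounded away from $0$.
\end{itemize}

\begin{Lemma}\label{LB}
In Cases 2 and 3, for all $j\in N$ and all $S$,
\[
x_j\sim y_j\sim\eps,\qquad U_j(S)\to1,\qquad D_j(S)\sim D_j\ge(1-o(1))D^*,
\]
and $D_j\sim D^*$ if $j\in A$. In Case 3, moreover, $q(N)\to0$.
\end{Lemma}

\begin{proof}
In Case 2, an active agent has $x_j,y_j=\eps+O(\tau/L)\sim\eps$. Since $\eta=O(\eps)$, Lemma \ref{LA} gives $\Phi(\omega_j^\theta)=o(\eps)$ for an inactive agent, so again $x_j\sim y_j\sim\eps$. The same lemma gives $U_j\to1$ for all $j$.

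In Case 3, every report profile has probability at least $\min\{\eps,\kappa\}^n$. For $i\in A$ we have $D_i\to0$, so $q(B+i)-q(B-i)\to0$ for every $B$. Removing the active agents from $N$ one at a time and using (\ref{star}) gives $q(N)\to0$. Hence $U_j(S)\to1$ and $D_j(S)\to0$ for all $j$ and $S$. All cutoffs tend to $-\infty$, so $x_j\sim y_j\sim\eps$.

In both cases, the probability of each report profile under $S$ is $1+o(1)$ times its probability under $\emptyset$. Since $U_j(S)$ and $D_j(S)$ are expectations of nonnegative functions, $U_j(S)\sim U_j$ and $D_j(S)\sim D_j$. The lower bound on $D_j$ follows from (\ref{cut}), $\Phi(\omega_j^1)\ge1/L$ and (G1). For $j\in A$, Lemma \ref{L1} gives $D_j\sim D^*$.
\end{proof}

\subsection{At Most One Offense}\label{B1}

\paragraph{Case 1:} By Lemma \ref{LA}, $A=N$ and $q(\{i\})\in(0,1)$, so $\Lambda(\{i\})=l^*$ for every $i$. Since $\Lambda$ is strictly increasing, $q(B)=1$ whenever $|B|\ge2$. Thus
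\[
D_{ij}(S)=1-q(\{i\})-q(\{j\})+O(\eta)\to1,
\]
and offenses are substitutes.

\paragraph{Case 2:} Let $Z\equiv\sum_Bq(B)\eps^{|B|}$, and pass to a subsequence along which
\[
\nu(B)\equiv\lim q(B)\eps^{|B|}/Z
\]
exists for every $B$. This is the limiting distribution of the set of accusers when an innocent principal is convicted. Let $\nu_i$ be the $\nu$-probability that $i\in B$, and $\nu_{ij}$ the $\nu$-probability that $i,j\in B$.

By Lemma \ref{LB}, the probability that exactly the members of $C$ accuse, among any given group containing $C$, is $(1+o(1))\eps^{|C|}$. In $\eps D_i$ and $\eps^2D_{ij}(S)$, the terms involving $q(C+i)$ and $q(C+i+j)$, respectively, therefore sum to $Z(\nu_i+o(1))$ and $Z(\nu_{ij}+o(1))$. The remaining terms are $O(\eps Z)$. Hence
\begin{equation}\label{nu}
\eps D_i/Z\to\nu_i,\qquad\eps^2D_{ij}(S)/Z\to\nu_{ij}.
\end{equation}
By (\ref{star}), every set in the support of $\nu$ meets $A$. Together with Lemma \ref{LB}, this shows that there is $\bar\nu>0$ such that
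\begin{equation}\label{equal}
\nu_i=\bar\nu\ \text{ for }i\in A,\qquad\nu_j\ge\bar\nu\ \text{ for }j\in N,\qquad Z\sim\eps D^*/\bar\nu=O(\eps^2).
\end{equation}

\begin{Lemma}\label{LE}
Let $k\in A$ and $j\ne k$. Suppose that $\Lambda(C-j+k)>\Lambda(C)$ for every $C$ in the support of $\nu$ that contains $j$ but not $k$. Then $\nu$ is invariant under exchanging $j$ and $k$.
\end{Lemma}

\begin{proof}
Any such $C$ has $q(C)>0$, so $\Lambda(C)\ge l^*$ and $q(C-j+k)=1\ge q(C)$. Thus $\nu(C-j+k)-\nu(C)\ge0$ for all $C$ containing $j$ but not $k$, whether or not $C$ is in the support. These differences sum to $\nu_k-\nu_j$, which is at most $0$ by (\ref{equal}). So they all vanish.
\end{proof}

Call two distinct agents \textit{linked} if they both belong to some set in the support of $p$.

\begin{Lemma}\label{LL}
If there is a linked pair, then some linked pair $i,j$ has $\nu_{ij}>0$.
\end{Lemma}

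\begin{proof}
Suppose not, and let $\ell(C)\equiv\lambda_\emptyset+\sum_{h\in C}\lambda_h$. By (\ref{odds}), $\Lambda(C)\ge\ell(C)$, strictly so exactly when $C$ contains a linked pair. Thus $\Lambda=\ell$ on the support of $\nu$.

Let $i,j$ be linked. Since $\nu_i>0$, some $B\ni i$ has $\nu(B)>0$, and necessarily $j\notin B$. If $B=\{i\}$, then $\Lambda(\{i,j\})>\Lambda(\{i\})\ge l^*$, so $q(\{i,j\})=1$. As $Z=O(\eps^2)$, this gives $\nu_{ij}>0$, a contradiction.

So $B$ contains some $k\ne i$. The set $B'=B-k+j$ contains $i$ and $j$, and therefore $\nu(B')=0<\nu(B)$. The two sets have the same size, so $q(B')<q(B)$, and APP gives $\Lambda(B')\le l^*\le\Lambda(B)$. Consequently
\[
\ell(B')<\Lambda(B')\le\Lambda(B)=\ell(B),
\]
which means that $\lambda_k>\lambda_j$. In particular $k\in A$. For each $C$ in the support of $\nu$ containing $j$ but not $k$,
\[
\Lambda(C-j+k)\ge\ell(C-j+k)>\ell(C)=\Lambda(C).
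\]
Lemma \ref{LE} now gives $\nu(B')=\nu(B)$, a contradiction.
\end{proof}

Suppose that the principal sometimes commits two or more offenses. By Lemma \ref{LL}, there are $S$ with $p(S)>0$ and distinct $i,j\in S$ with $\nu_{ij}>0$. Add the elements of $S-i$ one at a time in (\ref{second}). Each has $d_h\sim1/(LD^*)$, so (\ref{nu}) gives
\[
D_i(S)-D_i=\frac{Z}{\eps^2LD^*}\Big(\sum_{h\in S-i}\nu_{ih}+o(1)\Big)>0 .
\]
This contradicts (\ref{drop}).

\paragraph{Case 3:} Since $0<q(N)<1$, we have $\Lambda(N)=l^*$, so $q(B)=0$ unless $A\subseteq B$. For every $j$,
\[
\E_\emptyset\,q(B)=\E_\emptyset\,q(B-j)+x_jD_j .
\]
For active $j$ the first term on the right vanishes, so $\E_\emptyset\,q(B)\sim\eps D^*$. For arbitrary $j$, Lemma \ref{LB} then gives $D_j\sim D^*$ and $\E_\emptyset\,q(B-j)=o(D^*)$. Hence $q(B)=o(D^*)$ for all $B\ne N$, while $q(N)\ge(1-o(1))\eps D^*$. It follows that $D_{ij}(S)\sim\eps^{n-2}q(N)>0$, and offenses are substitutes.

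\subsection{Informativeness and Deterrence}

In all three cases, active agents have $U_i\to1$ and hence $x_i/d_i\sim R$. Since the principal commits at most one offense,
\[
\max_B\I(B)-1=\I(N)-1=\sum_{i\in A}\frac{p(\{i\})}{\pi}\,\frac{d_i}{x_i}\sim\frac1R .
\]
This is statement 3.

In Cases 2 and 3, $R\to\infty$, so $\I(N)\to1$. Also $\I(\emptyset)=1-O(\tau/L)$. Since $q(\emptyset)=0<q(N)$, we have $\Lambda(\emptyset)\le l^*\le\Lambda(N)$. Thus $\pi\to\pi^*$, which is also the limit of $F(nR)$.

In Case 1,
\[
\lambda_\emptyset=\sum_i\frac{p(\{i\})}{p(\emptyset)}\,\frac{1-y_i}{1-x_i}\sim\frac{\pi}{1-\pi},
\qquad
\lambda_i=\frac{p(\{i\})}{p(\emptyset)}\,\frac{d_i}{x_i(1-x_i)}=l^*-\lambda_\emptyset,
\]
where the last equality is $\Lambda(\{i\})=l^*$. Eliminating $p$ gives
\[
\lambda_\emptyset=(l^*-\lambda_\emptyset)\sum_i\frac{x_i(1-y_i)}{d_i}.
\]
The sum is asymptotic to $nR$. Hence $\pi/(1-\pi)\sim l^*nR/(1+nR)$, that is, $\pi\sim F(nR)$. This proves statement 4.

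\subsection{Proper Equilibria}

To complete statement 2, suppose that the equilibria are proper and that some agent $j$ is inactive. By Lemma \ref{LA}, we are in Case 2 or Case 3.

\paragraph{Beliefs After an Offense:} I first claim that offenses are substitutes and that $D_h(S)\sim D^*$ for all $h$ and $S$. In Case 3 this was shown above. In Case 2, Lemma \ref{LE} applies to every pair consisting of an inactive and an active agent. These exchanges generate all permutations of $N$, so $\nu$ is symmetric. By (\ref{star}), $\nu(\emptyset)=\nu(\{j\})=0$, so $\nu$ is concentrated on sets with at least two elements. By symmetry, $\nu_{hh'}>0$ for all pairs and $\nu_h=\bar\nu$ for all $h$. The claim follows from (\ref{nu}), (\ref{equal}) and Lemma \ref{LB}.

Since offenses are substitutes, $\{j\}$ is the principal's unique best set containing $j$. By properness, agent $j$ believes that $S=\{j\}$ when $\theta_j=1$. An active agent $k$ believes that $S=\{k\}$ when $\theta_k=1$. Thus
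\begin{equation}\label{jk}
\omega_j^1=b-cU_j/D_j,\qquad\omega_k^1=b-cU_k/D_k,\qquad d_kD_k=1/L\le d_jD_j .
\end{equation}
I will find $k\in A$ with $D_k>D_j$ and $d_k>d_j$, contradicting (\ref{jk}).

\paragraph{Beliefs After No Offense:} Choose $k\in A$ to minimize $U_j(\{k\})/D_j(\{k\})$. This ratio is below $U_j/D_j$, because $U_j(\{k\})\le U_j$ and $D_j(\{k\})>D_j$. Let $\beta=p(\,\cdot\mid\theta_k=0)$, and write $U_h(\beta)$ and $D_h(\beta)$ for averages under $\beta$. The support of $\beta$ consists of $\emptyset$ and the other active singletons, so $U_j(\{k\})/D_j(\{k\})<U_j(\beta)/D_j(\beta)$. When $\theta_j=0$, agent $j$'s belief is $p$, which mixes $\beta$ and $\{k\}$ with positive weights. Therefore
\begin{equation}\label{low}
\omega_j^0>-c\,U_j(\beta)/D_j(\beta),\qquad\omega_k^0=-c\,U_k(\beta)/D_k(\beta).
\end{equation}

\paragraph{Comparing the Two Agents:} Let $\xi\equiv x_k-x_j$ and $C=B-j-k$. For $S$ containing neither $j$ nor $k$, let $g(S)\equiv\E_S[q(C+k)-q(C+j)]$, and put $g\equiv g(\emptyset)$. The integrand is nonnegative, since $\Lambda(C+k)>\Lambda(C+j)$. So $0\le g(S)\le2g$ by Lemma \ref{LB}. Direct calculation gives
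\begin{equation}\label{diff}
\begin{aligned}
D_k(S)-D_j(S)&=g(S)-\xi\,D_{jk}(S),\\
U_j(S)-U_k(S)&=(1-x_j)\,g(S)-\xi\,\E_S\big[q(C+j+k)-q(C+j)\big].
\end{aligned}
\end{equation}
The factor multiplying $\xi$ lies in $(0,1]$ in the first line and in $[0,1]$ in the second.

If $\xi<0$, then $D_k>D_j$ and $U_k\le U_j$. By (\ref{jk}), $y_k>y_j$. Hence $d_k>d_j$, as required.

Now let $\xi\ge0$. Apply the identity
\begin{equation}\label{ratio}
\frac{U_j}{D_j}-\frac{U_k}{D_k}=\frac{U_j-U_k}{D_j}+\frac{U_k(D_k-D_j)}{D_jD_k}
\end{equation}
to the averages under $\beta$. By (\ref{diff}), both differences on the right are at most $2g$. With (\ref{low}), this gives
\[
0\le\omega_k^0-\omega_j^0<3cg/(D^*)^2 .
\]
In particular $g>0$. Since $\phi$ is increasing below $\mu$,
\begin{equation}\label{xi}
\xi\le3c\,\delta\,\phi(\omega_k^0)\,g/(D^*)^2 .
\end{equation}
By (G1), $\phi(\omega_k^0)=L^{-1+o(1)}$, so $\xi=o(g)$. Then (\ref{diff}) gives $D_k-D_j\ge g/2>0$ and $U_j\ge U_k$. From (\ref{jk}) and (\ref{ratio}),
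\[
\omega_k^1-\omega_j^1\ge\frac{cg}{3(D^*)^2},\qquad\text{and so}\qquad y_k-y_j\ge\frac{c\,\delta\,\phi(\omega_j^1)\,g}{3(D^*)^2}.
\]
Finally, $1/L\le\Phi(\omega_j^1)\le\Phi(\omega_k^1)=O(\tau/L)$. By (G2) and Lemma \ref{L1}, $\omega_j^1-\omega_k^0\to b$, and by (G3), $\phi(\omega_k^0)=o(\phi(\omega_j^1))$. Comparing with (\ref{xi}) yields $y_k-y_j>\xi$, that is, $d_k>d_j$. This completes the proof of statement 2.

\subsection{Existence}

\paragraph{Quota Rules:} For real $r\ge1$, let $m$ accusations convict with probability
\[
q_r(m)\equiv\min\{1,\max\{0,m+1-r\}\}.
\]
This rule satisfies both refinements when $r<n+1$. Let $M$ be binomial with parameters $n-1$ and $\eps$, and define
\[
\hat D(r)\equiv\E[q_r(M+1)-q_r(M)],\qquad\hat U(r)\equiv1-\E\,q_r(M+1).
\]
The function $\hat D$ is continuous, $\hat D(1)\ge(1-\alpha)^{n-1}$, and $\hat D(r)=0$ for $r\ge n+1$. Let $r_-$ be the largest solution of $\hat D(r)=2D^*$, and let $r_+$ be the smallest solution of $\hat D(r)=D^*/2$ above $r_-$. Then $r_+<n+1$, $\hat D\le2D^*$ on $[r_-,\infty)$, and $\hat D\ge D^*/2$ on $[r_-,r_+]$. Since $q_{r+1}(m+1)=q_r(m)$,
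\[
1-\hat U(r)=\sum_{m=0}^{n-1}\hat D(r+m)\le2nD^*\qquad\text{for }r\ge r_- .
\]

\paragraph{Fixed Point:} Consider the compact convex set of points $(x,y,r,s)$ with
\[
\eps\le x\le y\le\eps+L^{-1/5},\qquad r\in[r_-,r_+],\qquad s\in[0,n].
\]
Given such a point, let all agents accuse with probabilities $(x,y)$ and let the judge use $q_r$. Let the principal choose $\emptyset$ with probability $1-\pi$ and each singleton with probability $\pi/n$, where
\[
\frac{\pi}{1-\pi}\,J(s)=l^*,\qquad J(s)\equiv\frac sn\,\frac yx+\Big(1-\frac sn\Big)\frac{1-y}{1-x}.
\]
Then $D_i(S)$ and $U_i(S)$ are within $nL^{-1/5}$ of $\hat D(r)$ and $\hat U(r)$. By (\ref{cut}), an agent's best-response cutoffs are $b\theta-c\hat U(r)/\hat D(r)+o(1)$, uniformly over the set. They differ by $b+o(1)$ and are at most $-(1/2-o(1))\sigma\tau$. By (G1), the resulting accusation probabilities satisfy $\eps<x'<y'<\eps+L^{-1/5}$.

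Let $r'$ be the point of $[r_-,r_+]$ nearest to $r+L(y'-x')D_i-1$. Map $(x,y,r,s)$ to the set of all $(x',y',r',s')$ with $s'\in[\lceil r\rceil-1,\lfloor r\rfloor]$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem.

By (G1) and (G3), $y'-x'=L^{-1/4+o(1)}$ when $r=r_-$, so that $r'>r_-$. Likewise $y'-x'=L^{-4+o(1)}$ when $r=r_+$, so that $r'<r_+$. At the fixed point, therefore, $r$ is interior and $L(y-x)D_i=1$.

\paragraph{Verification:} Agents best respond by construction. The odds of guilt after $m$ accusations are $l^*J(m)/J(s)$, and $J$ is strictly increasing. If $m>s$, then $m\ge r$ and $q_r(m)=1$. If $m<s$, then $m+1\le r$ and $q_r(m)=0$. So APP holds.

The principal is indifferent between $\emptyset$ and each singleton, so it remains to show that offenses are substitutes. Let $k=\lfloor r\rfloor$ and $t=q_r(k)\in(0,1]$. Let $f(m)$ be the probability under $S$ that exactly $m$ agents other than $i$ and $j$ accuse. Then
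\[
D_{ij}(S)=t\,[f(k-2)-f(k-1)]+(1-t)\,[f(k-1)-f(k)].
\]
If $k=n$, this equals $tf(n-2)>0$. If $k<n$, then $\eps^{n-1}=\hat D(n)\le2D^*$. All accusation probabilities then vanish, so $f(m+1)=o(f(m))$ for $0\le m\le n-2$. For $2\le k<n$, both brackets are positive. For $k=1$, we have $t(1-\eps)^{n-1}\le\hat D(r)\to0$, so $t\to0$ and $D_{ij}(S)\to1$.

Since $0<\pi<1$, both values of each $\theta_i$ have positive probability. This proves statement 1. \qed

\section{Proofs of Corollary \ref{C1} and Proposition \ref{P1}}

\paragraph{Corollary \ref{C1}:} We have $\rho\to0$, and $\eps LD^*$ is a constant multiple of $(1-\delta)L/\sqrt{\log L}$. The three pairs of limits thus follow from Theorem \ref{T1}. If the condition in the first case fails, then the second or third case holds along a subsequence, and both conclusions fail. For fixed $\delta$ we are in Case 3, where $\Lambda(N)=l^*$. Hence $\pi/(1-\pi)=l^*/\I(N)$, which gives $\pi^*-\pi\sim\pi^*(1-\pi^*)/R$, with $R\sim\eps LD^*$. \qed

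\paragraph{Proposition \ref{P1}:} By Theorem \ref{T1}, $\Lambda(B)=\lambda_\emptyset+\sum_{i\in B}\lambda_i$ with every $\lambda_i>0$. It suffices to show that $\Lambda(B)=l^*$ whenever $|B|=k$. Section \ref{B1} shows this in Case 1, where $k=1$, and in Case 3, where $k=n$.

In Case 2, (\ref{equal}) gives $Z=o(\eps^k)$. So $q(B)\to0$ and $\Lambda(B)\le l^*$ when $|B|=k$, and hence $q(B)=0$ when $|B|<k$. If $k=n$, then $q(N)>0$ gives $\Lambda(N)=l^*$.

If $k<n$, then also $\eps^{k+1}=o(Z)$. The support of $\nu$ thus consists of $k$-element sets with $\Lambda(B)=l^*$. These maximize $\sum_{i\in B}\lambda_i$ among $k$-element sets, and by (\ref{equal}), $\nu_i=k/n\in(0,1)$ for all $i$. An agent with the smallest weight $\lambda_j$ therefore belongs to a maximizer, so the $k$th largest weight equals $\lambda_j$. An agent $i$ with $\lambda_i>\lambda_j$ would belong to every maximizer, contrary to $\nu_i<1$. So all weights are equal, and every $k$-element set has $\Lambda(B)=l^*$. \qed

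\section{Proof of Theorem \ref{T2}}

\paragraph{Statement 1:} In an APP equilibrium, $\E|S|=\pi\sim F(nR)$ by Theorem \ref{T1}. For the lower bound, suppose that a sequence of outcomes respects the standard of proof and has $\E|S|\le(1-\zeta)F(nR)$ for some fixed $\zeta>0$.

Then $\pi\le\E|S|\le(1-\zeta)\pi^*$. Also $\pi>0$, because $q(N)>0$. So Appendix A applies. Since $\Lambda(\emptyset)\le\pi/(1-\pi)<l^*$, condition (\ref{star}) holds. Since $\Lambda(N)\ge l^*$, the difference $\I(N)-1$ is bounded below by a positive constant. But $\I(N)\le\prod_{i\in A}(1+d_i/\eps)$ and $d_i=O(\tau/L)$, so $\eps=O(\tau/L)$. In particular $\eps\tau\to0$. Lemmas \ref{LA} and \ref{L1} now give $q(\{i\})>0$ and $x_i/d_i\sim R$ for every $i$. Therefore
\[
l^*\le\Lambda(\{i\})\le\frac{\pi+\Pr(\theta_i=1)\,d_i/x_i}{1-\pi},
\]
which rearranges to
\[
\Pr(\theta_i=1)\ge\frac{x_i}{d_i}\,\frac{\pi^*-\pi}{1-\pi^*}\ge\frac{x_i}{d_i}\,\frac{\pi^*-\E|S|}{1-\pi^*}.
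\]
Summing over $i$ and solving gives $\E|S|\ge F(\sum_ix_i/d_i)\sim F(nR)$, a contradiction.

\paragraph{Statement 2:} In a linear equilibrium, write $q(B)=t|B|$. Offenses are independent with interior probabilities, so $p(\emptyset)>0$ and $A=N$. Lemma \ref{L1} gives $t=D_i\to0$, so $U_i\ge1-nt\to1$ and $x_i/d_i\sim R$. The prior odds of offense $i$ are $l^*x_i/y_i$. Hence $\Pr(\theta_i=1)=F(x_i/d_i)\sim F(R)$.

For existence, take $w\le-cn$ and set
\[
x=\eps+\delta\Phi(w),\quad y=\eps+\delta\Phi(w+b),\quad v=F\Big(\frac{x}{y-x}\Big),\quad
\frac1t=1+(n-1)\big(vy+(1-v)x\big)-\frac wc .
\]
Then $nt<1$. Let offenses be independent with probability $v$ each, and let $q(B)=t|B|$. By (\ref{cut}), the cutoffs $w$ and $w+b$ are best responses. The posterior probability of offense $i$ is $\pi^*$ if $i$ accuses and is lower otherwise, so DPP holds. The principal is indifferent among all offense sets if $L=1/(t(y-x))$. This expression is continuous in $w$, tends to infinity as $w\to-\infty$, and at $w=-cn$ is at most
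\[
\frac{2n}{\delta_0\big(\Phi(b-cn)-\Phi(-cn)\big)} .
\]
It therefore takes every larger value, for every $\delta\in[\delta_0,1)$. \qed

\end{document}
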